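# ON THE ROTATIONAL LOSS OF COMPRESSED SENSING WITH DESIGNED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a Gaussian signal lies in one of $J$ subspaces of dimension $K$. Quantizing random measurements at $R$ bits per dimension multiplies the ideal distortion $2^{-2R}$ by a factor of order $R$, even if the decoder is told the subspace. We ask how much of this *rotational loss* remains when the measurement matrix is designed for the list of subspaces. We use the additive Gaussian noise model of quantization and let $K\to\infty$ with $R\ge1$ fixed. For any fixed number $J$ of subspaces, $K+o(K)$ designed measurements give distortion at most $\sqrt J/(2^{2R}-1)+o(1)$, so the rate penalty is bounded in $R$. For independent uniformly random subspaces of $\mathbb R^L$ with $L\ge2K$, with high probability every matrix loses a factor of order at least $\min\{R,\sqrt{\bar\Omega/\ln(2\bar\Omega)}\}$, where $\bar\Omega=1+(J-1)K/L$. For fixed $J$ this order is attained, apart from the logarithm.

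***Index Terms***— compressed sensing, fusion frame potential, measurement design, quantization, union of subspaces

## 1. INTRODUCTION AND OVERVIEW

Fletcher, Rangan and Goyal [1] studied compressed sensing as a source code. Their encoder applies a random matrix $\Phi\in\mathbb R^{N\times L}$ to a signal from one of $J$ subspaces of dimension $K$, and spends $KR$ bits on the result. With quantization modeled as additive noise and the subspace revealed to the decoder, they find the high-rate distortion

$$D\approx3.76\,R\,2^{-2R}. \tag{1}$$

An encoder that adapts to the active subspace has no factor $R$. The factor arises because a nearly square random matrix is badly conditioned, while additional rows cost rate. They call it the rotational loss.

For a random matrix the loss is present already at $J=1$, where a matrix matched to the subspace would avoid it. This paper asks how many subspaces it takes to make the loss unavoidable. We let $\Phi$ depend on the list of subspaces, but not on which one is active.

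Section 4 shows that for fixed $J$ and large $K$ the factor $R$ can be replaced by $\sqrt\Omega$, where $\Omega\le J$ measures the total overlap of the subspaces. Section 5 proves a converse for the independent random subspaces of [1], for which $\Omega$ has mean $\bar\Omega=1+(J-1)K/L$. In that model, with $L\ge2K$ and with $J$ and $R\ge1$ fixed, the best distortion satisfies

$$c\,\min\Big\{R,\sqrt{\bar\Omega/\ln(2\bar\Omega)}\Big\}\;\le\;2^{2R}D^*(R)\;\le\;C\,\min\big\{R,\sqrt{\bar\Omega}\big\} \tag{2}$$

with probability tending to one as $K\to\infty$. Here $c,C>0$ are absolute constants. Up to a logarithmic factor, the full rotational loss therefore sets in at $R^2L/K$ subspaces.

The closest work on measurement design is that of Renna et al. [2]. They solve the design problem for one Gaussian source. For mixtures, they show that design changes the low-noise constant but not the number of measurements needed. Haikin and Zamir [3] meet a penalty like (1) in analog coding with erasures, and observe that equiangular tight frames reduce its constant. Noethen [4] constructs a subspace well separated from each of a given family, with bounds that deteriorate with $K$. These works do not determine how the loss grows with $J$.

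Our matrix maximizes a product of determinants. For $K=1$, maximizing a product is the method of Ortega-Moreno [5] and Zhao [6] for plank problems, which builds on Ball [7]. We use their argument for a preliminary estimate. The approximability of such determinant objectives is studied in [8]. The square root comes from a different step: in high dimension, the Hilbert–Schmidt norm of the Hessian at the maximizer controls the *square* of the noise amplification.

## 2. BASIC NOTATION AND PRELIMINARY BOUNDS

### 2.1. Subspace Signal Model

A prime denotes transposition. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption 1** *The signal is $x=V_\theta w\in\mathbb R^L$, where*

*(a) each of $V_1,\dots,V_J\in\mathbb R^{L\times K}$ has orthonormal columns;*

*(b) $\theta$ is uniform on $\{1,\dots,J\}$; and*

*(c) $w\sim\mathcal N(0,I_K)$ is independent of $\theta$.*

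The covariance of $x$ is $\Sigma=\frac1J\sum_jV_jV_j'$, which has trace $K$. Define the *overlap*

$$\Omega=\frac1{JK}\sum_{i,j}\|V_i'V_j\|_F^2=\frac JK\operatorname{tr}\Sigma^2 . \tag{3}$$

This is the fusion frame potential [9] divided by $JK$. It lies between $1$ and $J$, and equals $1$ for mutually orthogonal subspaces.

### 2.2. A Determinant Bound

We write $\operatorname{avg}_j$ for the mean over a finite index set.

**Lemma 1** *Let $X_j\in\mathbb R^{L\times K}$ satisfy $\operatorname{avg}_jX_jX_j'\preceq I$, and let $A\succeq0$ have eigenvalues $s_1\ge\dots\ge s_L$. For $1\le n\le K\le L$,*

$$\operatorname{avg}_j\frac1K\operatorname{tr}(I+X_j'AX_j)^{-1}\ \ge\ \frac nK\exp\Big(-\frac1n\sum_{i>K-n}\ln(1+s_i)\Big).$$

*Proof.* Obtain $A_1$ from $A$ by replacing its $K-n$ largest eigenvalues by zero. The quadratic forms $X_j'AX_j$ and $X_j'A_1X_j$ agree on a subspace of dimension $n$. By the min-max principle, the $n$ smallest eigenvalues of $I+X_j'AX_j$ have product at most $\det(I+X_j'A_1X_j)$. The AM–GM inequality gives

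$$\operatorname{tr}(I+X_j'AX_j)^{-1}\ge n\det\big(I+A_1^{1/2}X_jX_j'A_1^{1/2}\big)^{-1/n}.$$

Now average over $j$, using convexity of the exponential and concavity of $\ln\det$. ∎

## 3. DESIGNED MEASUREMENTS WITH QUANTIZATION

### 3.1. Encoder and Decoder Model

- *Measurement:* The encoder applies $\Phi\in\mathbb R^{N\times L}$. Both $N$ and $\Phi$ are arbitrary and may depend on $R$ and $V_1,\dots,V_J$. The rows need not be orthonormal.
- *Quantization:* The decoder receives $y=\Phi x+v$, where $v\sim\mathcal N(0,I_N)$ is independent of $(\theta,w)$. The quantizer resolution is absorbed into the scale of $\Phi$. See [10] for a justification of Gaussian noise under random spherical codes.
- *Rate:* The matrix is *admissible at rate $R$* if
$$\tfrac12\log_2\det(I+\Phi\Sigma\Phi')\le KR. \tag{4}$$
- *Decoder:* The decoder knows $\Phi$ and the $V_j$, and returns $\mathbf E[x\mid y]$.

In [1], each of the $N$ measurements receives $KR/N$ bits. In our scaling this gives the constraint

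$$\tfrac N2\log_2\Big(1+\tfrac1N\operatorname{tr}\Phi\Sigma\Phi'\Big)\le KR. \tag{5}$$

By the AM–GM inequality, (5) implies (4), which also allows unequal bit allocation. Our constructions satisfy (5), and our lower bound assumes only (4). Quantizers that themselves exploit the union of subspaces, or that use binning or disconnected cells [11], are outside this model.

### 3.2. Minimum Distortion

Let $D(\Phi)=\frac1K\mathbf E\|x-\mathbf E[x\mid y]\|^2$. If a genie reveals $\theta$ to the decoder, the distortion falls to

$$D_{genie}(\Phi)=\frac1{JK}\sum_j\operatorname{tr}(I+V_j'\Phi'\Phi V_j)^{-1}.$$

Let $D^*(R)$ and $D^*_{genie}(R)$ be the infima over admissible matrices. Restrict to the span of the subspaces, so that $\Sigma$ is invertible. Lemma 1 with $n=K$, $X_j=\Sigma^{-1/2}V_j$ and $A=\Sigma^{1/2}\Phi'\Phi\Sigma^{1/2}$ then gives

$$D^*(R)\ge D^*_{genie}(R)\ge2^{-2R}. \tag{6}$$

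For fixed $J$ and $K\to\infty$, the right side is also the distortion of the adaptive encoder of [1]. So $2^{2R}D^*(R)$ measures the loss of the best linear encoder.

## 4. ANALYSIS FOR ARBITRARY SUBSPACES

### 4.1. Noise Amplification

For a matrix normalized by $\operatorname{tr}\Phi\Sigma\Phi'=N$, the *noise amplification* of least squares is

$$\kappa(\Phi)=\frac1{JK}\sum_j\operatorname{tr}(V_j'\Phi'\Phi V_j)^{-1}.$$

**Theorem 1** *For any $J$ subspaces of dimension $K$ in $\mathbb R^L$, there is a matrix $\Phi_0\in\mathbb R^{K\times L}$ with $\Phi_0\Sigma\Phi_0'=I_K$ and*

$$\kappa(\Phi_0)^2\le\Big(1+\frac{J^6}K\Big)\,\Omega. \tag{7}$$

Two observations help to place this bound.

- The leading constant cannot be lowered. The Cauchy–Schwarz inequality gives $\kappa\ge1$ whenever $N=K$, and $\Omega=1$ for orthogonal subspaces.
- Some dependence on $K$ is necessary. For $J\ge2$ equally spaced lines in the plane, $\Omega=J/2$. The identity $\sum_j\csc^2(t+\pi j/J)=J^2\csc^2(Jt)$ shows that every single measurement has $\kappa\ge J/2$.

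*Proof.* Restrict to the span of the subspaces and put $W_j=\Sigma^{-1/2}V_j$. Among $K\times L$ matrices with orthonormal rows, let $\Psi$ maximize

$$f(\Psi)=\prod_{j=1}^J|\det(\Psi W_j)|.$$

The maximum is positive, since a generic matrix makes every factor nonzero. Set

$$\Phi_0=\Psi\Sigma^{-1/2},\qquad G_j=W_j(\Psi W_j)^{-1},\qquad \kappa_j=\tfrac1K\operatorname{tr}G_j'\Sigma G_j .$$

Then $\Phi_0\Sigma\Phi_0'=I$ and $\Psi G_j=I$. Since $\Sigma^{1/2}G_j=V_j(\Phi_0V_j)^{-1}$, we have $\kappa(\Phi_0)=\operatorname{avg}_j\kappa_j$.

*Step 1: a crude bound.* We apply the method of [5, 6] to one row. For unit vectors $u\in\mathbb R^K$ and $z\in\ker\Psi$, the matrix

$$\Psi_t=\Psi+u\big[(\cos t-1)u'\Psi+(\sin t)z'\big]$$

has orthonormal rows. Also $\det(\Psi_tG_j)=\cos t+a_j\sin t$, where $a_j=z'G_ju$. By maximality, $T(t)=\prod_j(\cos t+a_j\sin t)$ satisfies $|T|\le T(0)=1$. Hence $T'(0)=0$ and $T''(0)=-\sum_j(1+a_j^2)$.

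Bernstein's inequality states that $\sup|T'|\le J\sup|T|$ for trigonometric polynomials of degree at most $J$. Applying it twice gives $1+a_j^2\le J^2$. The columns of $G_j-\Psi'$ lie in $\ker\Psi$, so

$$\|G_j\|^2=1+\|G_j-\Psi'\|^2\le J^2. \tag{8}$$

*Step 2: the Hessian.* Let $H\in\mathbb R^{K\times L}$ and $Z=\Psi+tH$ with $t$ small. The matrix $(ZZ')^{-1/2}Z$ has orthonormal rows, so maximality gives

$$\operatorname{avg}_j\ln\det(I+tHG_j)\le\tfrac12\ln\det ZZ'\le t\operatorname{tr}H\Psi'+\tfrac{t^2}2\|H\|_F^2 .$$

This holds for both signs of $t$. The first-order terms therefore agree, and the second-order terms give

$$\operatorname{avg}_j\operatorname{tr}(HG_jHG_j)\ge-\|H\|_F^2. \tag{9}$$

On $\mathbb R^{K\times L}$ with the Frobenius inner product, define the self-adjoint operators

$$\mathcal H_j(H)=G_j'H'G_j',\qquad\mathcal H=\operatorname{avg}_j\mathcal H_j,\qquad\mathcal S(H)=H\Sigma .$$

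Inequality (9) says that $\mathcal H\succeq-I$. Thus $(I+\mathcal H)(I-\mathcal H)^2\succeq0$, which means $\mathcal H^2\preceq I-\mathcal H+\mathcal H^3$. Writing $\operatorname{Tr}$ for the operator trace and using $\operatorname{Tr}M^2\le\operatorname{Tr}MM'$, we obtain

$$\operatorname{Tr}(\mathcal{SHSH})\le\operatorname{Tr}(\mathcal S^2\mathcal H^2)\le\operatorname{Tr}\mathcal S^2-\operatorname{Tr}(\mathcal S^2\mathcal H)+\operatorname{Tr}(\mathcal S^2\mathcal H^3). \tag{10}$$

*Step 3: the traces.* The map $H\mapsto PHQ$ has trace $\operatorname{tr}P\cdot\operatorname{tr}Q$, whereas $H\mapsto PH'Q$ has trace $\operatorname{tr}PQ'$. Odd powers of $\mathcal H$ therefore produce one matrix trace instead of two. Explicitly,

$$\begin{aligned}
\operatorname{Tr}\mathcal S^2&=K\operatorname{tr}\Sigma^2,\\
\operatorname{Tr}(\mathcal S^2\mathcal H_j)&=\operatorname{tr}(G_j'\Sigma^2G_j)\ge0,\\
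\operatorname{Tr}(\mathcal S^2\mathcal H_i\mathcal H_j\mathcal H_l)&=\operatorname{tr}(G_i'G_jG_l'\,\Sigma^2\,G_iG_j'G_l)\le J^6\operatorname{tr}\Sigma^2,
\end{aligned}$$

where the last bound uses (8). Moreover $\mathcal S\mathcal H_i\mathcal S\mathcal H_j(H)=(G_i'\Sigma G_j)H(G_jG_i'\Sigma)$, so

$$\operatorname{Tr}(\mathcal{SHSH})=\frac1{J^2}\sum_{i,j}\big(\operatorname{tr}G_i'\Sigma G_j\big)^2\ \ge\ \frac{K^2}{J^2}\sum_j\kappa_j^2\ \ge\ \frac{K^2}J\,\kappa(\Phi_0)^2 .$$

Substituting in (10) gives $K^2\kappa(\Phi_0)^2/J\le(K+J^6)\operatorname{tr}\Sigma^2$. By (3), this is (7). ∎

### 4.2. Achievable Distortion

The matrix $\Phi_0$ maps every subspace onto $\mathbb R^K$, so it need not reveal $\theta$. A few additional rows replace the genie.

**Theorem 2** *Fix $J$ and $R\ge1$. Under Assumption 1 and the model of Section 3.1, as $K\to\infty$,*

$$D^*(R)\le\min\Big\{\frac{\sqrt\Omega}{2^{2R}-1},\ 8R\,2^{-2R}\Big\}+o(1), \tag{11}$$

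*uniformly in $L$ and in the subspaces. Both bounds are achieved under (5), the first with $N=K+\lceil K^{1/3}\rceil$.*

The second bound is the random-measurement result of [1] with a cruder constant. We include it for completeness.

*Proof.* Let $\Phi_0$ have $N_0$ rows, with $K\le N_0\le2K$, $\operatorname{tr}\Phi_0\Sigma\Phi_0'=N_0$, and $\kappa(\Phi_0)$ bounded as $K\to\infty$. We claim that

$$D^*(R)\le\frac{\kappa(\Phi_0)}{2^{2KR/N_0}-1}+o(1). \tag{12}$$

We use cross validation, as in [12]. Let $m=\lceil K^{1/3}\rceil$, and let $\Xi\in\mathbb R^{m\times L}$ have independent $\mathcal N(0,1/K)$ entries. Form $\Phi$ by stacking $\sqrt s\,\Phi_0$ on $\sqrt s\,\Xi$, where $s$ solves

$$\frac{N_0+m}2\log_2\Big(1+s\,\frac{N_0+m^2}{N_0+m}\Big)=KR.$$

Then $s=2^{2KR/N_0}-1+o(1)$. Constraint (5) holds whenever $\operatorname{tr}\Xi\Sigma\Xi'\le m^2$. By Markov's inequality this event has probability at least $1-1/m$.

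Split $y$ into the corresponding blocks $y_1,y_2$. Let $\hat x_j$ be the least-squares estimate from $y_1$ in subspace $j$, and let $d_j=\|x-\hat x_j\|^2/K$. Then $\mathbf Ed_\theta=\kappa(\Phi_0)/s$. Choose $\hat\theta$ to minimize over $j$

$$\tfrac1m\|y_2-\sqrt s\,\Xi\hat x_j\|^2=(1+sd_j)\,\xi_j .$$

Given $(\theta,x,y_1)$, each $\xi_j$ has the law $\chi^2_m/m$, and

$$1+sd_{\hat\theta}\le(1+sd_\theta)\,\frac{\max_j\xi_j}{\min_j\xi_j}.$$

Whatever the joint law of the $\xi_j$, we have $\mathbf E\max_j\xi_j^{\pm2}\le1+J\,\mathbf E|\xi_1^{\pm2}-1|\to1$. By Cauchy–Schwarz, the ratio has conditional mean $1+o(1)$, uniformly. Hence $\mathbf Ed_{\hat\theta}\le\kappa(\Phi_0)/s+o(1)$. Some realization of $\Xi$ satisfying (5) has error at most $(1-1/m)^{-1}$ times this mean. This proves (12).

Theorem 1 now gives the first bound in (11). For the second, take $N_0=\lceil K(1+1/R)\rceil$ rows with independent $\mathcal N(0,1/K)$ entries. The mean of an inverse Wishart matrix gives $\mathbf E\kappa=K/(N_0-K-1)\to R$. The quantity $\operatorname{tr}(\Phi_0\Sigma\Phi_0')/N_0$ has mean $1$ and variance at most $2/(KN_0)$. So some realization has $\kappa\le R+o(1)$ after normalization. Finally, $2^{2R^2/(R+1)}-1\ge2^{2R}/8$ for $R\ge1$. ∎

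## 5. ANALYSIS FOR RANDOM SUBSPACES

### 5.1. Independent Subspaces and the Lower Bound

**Assumption 2** *The ranges of $V_1,\dots,V_J$ are independent, uniformly distributed $K$-dimensional subspaces of $\mathbb R^L$, and $L\ge2K$.*

In this model $\mathbf E\,\Omega=\bar\Omega=1+(J-1)K/L$. The matrix $\Phi$ is chosen after the subspaces are drawn, so a lower bound must hold for all matrices at once.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Fix $R\ge1$. Under Assumptions 1 and 2 and the model of Section 3.1,*

$$D^*_{genie}(R)\ge c\,\min\Big\{R,\sqrt{\bar\Omega/\ln(2\bar\Omega)}\Big\}\,2^{-2R} \tag{13}$$

*with probability tending to one as $K\to\infty$, uniformly in $J$ and $L$.*

The proof occupies Sections 5.2–5.5. Let $\lambda=L/K$, $r=R\ln2$ and

$$k=\min\Big\{r,\ c_1\sqrt{\bar\Omega/\ln(2\bar\Omega)}\Big\},$$

where the absolute constant $c_1\le1$ is chosen in Section 5.5. It suffices to bound the distortion below by a constant multiple of $ke^{-2r}$. We cover the candidate encoders by $\exp(O(KL\ln k))$ matrices, and show that each beats the bound with probability $\exp(-\text{const}\cdot JK^2/k^2)$ at most.

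If $k<100$, then (6) suffices. So assume $k\ge100$. Then $\bar\Omega\ge k^2\ln2$, and it follows that

$$J/\lambda\ge\bar\Omega/2\ge4,\qquad k^2\ln k\le2c_1^2J/\lambda. \tag{14}$$

Fix a multiple $b$ of $8$ with $K/k\le b\le2K/k$. Since $k\le r$, this is possible once $K\ge8r$.

### 5.2. Reduction to Gaussian Matrices

Realize subspace $j$ as the range of $X_j\in\mathbb R^{L\times K}$, with all entries independent $\mathcal N(0,1/(4K))$. We use the following fact [13, Thm. II.13]. An $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ has all its singular values within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$.

Call $j$ *regular* if $\frac\lambda{50}I\preceq X_j'X_j\preceq\lambda I$. Since $V_jV_j'=X_j(X_j'X_j)^{-1}X_j'$, a regular index satisfies

$$\tfrac1\lambda X_jX_j'\preceq V_jV_j'\preceq\tfrac{50}\lambda X_jX_j'. \tag{15}$$

By the quoted fact, each of the following fails with probability at most $2e^{-c'L}$, for an absolute $c'>0$:

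- a given index is regular;
- for a given set of at least $4\lambda$ indices, the mean of $X_jX_j'$ lies between $\frac1{20}I$ and $\frac34I$.

Let $\mathcal J$ be the set of regular indices. With probability tending to one,

$$|\mathcal J|\ge\tfrac34J,\qquad\operatorname{avg}_{j\in\mathcal J}X_jX_j'\preceq I,\qquad\Sigma\succeq\tfrac1{80\lambda}I. \tag{16}$$

The first statement is Markov's inequality. The second follows from it and the bound $\frac34I$ on the mean over all indices. For the third, form $\lfloor J/\lceil4\lambda\rceil\rfloor$ disjoint groups of $\lceil4\lambda\rceil$ indices. These cover at least half of the indices. Except with probability $O(Le^{-c'L})$, a given group is entirely regular and has mean at least $\frac1{20}I$. By Markov's inequality, at least half of the groups have both properties with probability tending to one. Now apply (15).

Assume (16), let $\Phi$ be admissible, and put $A=\Phi'\Phi/(80\lambda)$. Then (4) gives

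$$\ln\det(I+A)\le2Kr. \tag{17}$$

For regular $j$, (15) bounds the ordered eigenvalues of $V_j'\Phi'\Phi V_j$ by those of $4000\,X_j'AX_j$. Therefore

$$D_{genie}(\Phi)\ge\frac{\mathcal D(A)}{6000},\qquad\text{where}\quad\mathcal D(A)=\operatorname{avg}_{j\in\mathcal J}\frac1K\operatorname{tr}(I+X_j'AX_j)^{-1}. \tag{18}$$

### 5.3. The Spectrum of a Good Encoder

Let $\mathcal C$ be the set of matrices $\Gamma\in\mathbb R^{2K\times L}$ whose rows $\gamma_i$ are orthogonal, have nonincreasing norms, and satisfy:

(a) $\prod_i\max\{1,\|\gamma_i\|^2\}\le k^{7K}$; and

(b) for some integers $0\le p\le K$ and $b<n\le K$, all rows after row $K+p$ vanish and
$$(b+p)\,\|\gamma_{K-n+1}\|^2\le15\,nk^2.$$

This set does not depend on the $X_j$.

**Lemma 2** *Assume (16), (17) and $\mathcal D(A)\le ke^{-2r}$. Let $\eta=e^{2r}/k^3$. Then $A=\eta\,\Gamma'\Gamma+A_0$, where $\Gamma\in\mathcal C$, $A_0\succeq0$ and $\operatorname{tr}A_0\le2K\eta$.*

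*Proof.* Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $A$, and let $m$ of them exceed $\eta$. Since $100\le k\le r$, we have $\ln\eta\ge r$. So $m\le2K$ by (17).

For $i\le m$, let $\gamma_i$ be the $i$th unit eigenvector multiplied by $\sqrt{s_i/\eta}$. Let the other rows be zero. By concavity, each remaining eigenvalue satisfies $s_i\le\eta\ln(1+s_i)/\ln(1+\eta)$. Summing gives $\operatorname{tr}A_0\le2K\eta$.

Write $h(l)=\sum_{i\le l}\ln(1+s_i)$. Lemma 1, (17) and the hypothesis on $\mathcal D(A)$ give

$$h(K-n)\le2(K-n)r+n\ln(kK/n),\qquad1\le n\le K. \tag{19}$$

The last term is at most $K\ln k$. Hence $h(m)\le2mr+K\ln k$, by (19) if $m<K$ and by (17) otherwise. Therefore

$$\sum_{i\le m}\ln(s_i/\eta)\le(K+3m)\ln k\le7K\ln k,$$

which is (a).

For (b), let $p=\max\{m-K,0\}$. Then

$$h(K-b)\le2(K-b)r+3b\ln k-pr.$$

If $p=0$, this follows from (19) with $n=b$. If $p>0$, it follows from (17), because the $b+p$ eigenvalues $s_{K-b+1},\dots,s_{K+p}$ exceed $\eta$.

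Put $\tau=pk/K$. Since $3b\ln k\le K-b$ and $r\ge k$, the geometric mean $g$ of $1+s_1,\dots,1+s_{K-b}$ is at most $e^{2r+1-\tau}$. Since $b\le K/e$,

$$\prod_{n=b+1}^K\frac{en}K\ \ge\ \prod_{n=1}^K\frac{en}K\ \ge\ 1.$$

Some $n$ with $b<n\le K$ must therefore have $1+s_{K-n+1}\le egn/K$. Using $b+p\le(2+\tau)K/k$, we obtain

$$(b+p)\,\frac{s_{K-n+1}}\eta\le e^2(2+\tau)e^{-\tau}nk^2\le15\,nk^2.\qquad∎$$

**Lemma 3** *There is a set $\mathcal C_0\subset\mathcal C$ with $|\mathcal C_0|\le\exp(C_1KL\ln k)$, for an absolute $C_1$, such that each $\Gamma\in\mathcal C$ has some $\Gamma_0\in\mathcal C_0$ with $\|\Gamma-\Gamma_0\|_F^2\le2K$.*

*Proof.* Take a maximal subset in which any two members have some pair of corresponding rows at distance more than $1$. Maximality gives the approximation property.

Classify the members by the integers $t_i=\lceil\log_2\max\{1,\|\gamma_i\|\}\rceil$. By (a), $\sum_it_i\le t_*=3.5K\log_2k+2K$, so there are at most $2^{t_*+2K}$ classes. Around each member, place the product of the balls of radius $\frac12$ centered at its rows. Within a class, these products are disjoint and lie in a product of balls of radii $\frac32 2^{t_i}$. Comparing volumes, a class has at most $(3^{2K}2^{t_*})^L$ members. ∎

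### 5.4. Probability of Good Conditioning

The next estimate needs an exponent quadratic in $b$. Bounds of this type for the small singular values of a square Gaussian matrix are due to Szarek [14]. We give a direct argument that allows unequal row norms.

**Lemma 4** *Fix $\Gamma\in\mathcal C$, let $X$ have the law of $X_1$, and put $Q=X'\Gamma'\Gamma X$. With probability at least $1-Ke^{-b^2}$,*

$$\operatorname{tr}(2Q+\Delta)^{-1}\ge c_2K/k^2\quad\text{for all }\Delta\succ0\text{ with }\operatorname{tr}\Delta\le28K, \tag{20}$$

*where $c_2>0$ is absolute.*

*Proof.* Take $p,n$ from (b) and put $\sigma^2=15nk^2/(b+p)$. Choose orthonormal $u_1,\dots,u_{K+p}$ with $\gamma_i=\|\gamma_i\|u_i$, which is possible since $L\ge2K$. The vectors $X'u_i$ are independent and Gaussian.

Let the columns of $U\in\mathbb R^{K\times n}$ be an orthonormal basis, chosen as a function of the first $K-n$ of these vectors, for their orthogonal complement. The rows $u_i'XU$ with $K-n<i\le K+p$ form an $(n+p)\times n$ matrix $Y$ with independent $\mathcal N(0,1/(4K))$ entries. By (b), $U'QU\preceq\sigma^2Y'Y$. Let $q_1\le q_2\le\cdots$ and $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $Q$ and $Y'Y$. By interlacing,

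$$q_i\le\sigma^2\mu_i,\qquad i\le n. \tag{21}$$

Let $M=(Y'Y)^{-1}$, and fix $\lfloor n/b\rfloor$ disjoint sets of $b$ columns. For each such set $E$, the Schur complement formula gives $(M_{EE})^{-1}=Y_E'\Pi Y_E$. Here $\Pi$ projects onto the orthogonal complement of the other columns. It has rank $b+p$ and is independent of $Y_E$. So $4K\operatorname{tr}(M_{EE})^{-1}$ is chi-squared with $b(b+p)$ degrees of freedom.

The Chernoff bound gives $\Pr(\chi^2_\nu\ge8\nu)\le e^{-\nu}$. Thus, except with probability $Ke^{-b^2}$, all these sets satisfy $\operatorname{tr}(M_{EE})^{-1}\le2b(b+p)/K$. Each $M_{EE}$ then has at least $b/2$ eigenvalues of size at least $K/(4(b+p))$.

Obtain $\tilde M\succeq0$ from $M$ by replacing its $b/4$ largest eigenvalues by zero. This is a change of rank $b/4$, so each $\tilde M_{EE}$ keeps at least $b/4$ eigenvalues of that size. Summing over the sets,

$$\sum_{i>b/4}\frac1{\mu_i}=\operatorname{tr}\tilde M\ge\frac n{2b}\cdot\frac b4\cdot\frac K{4(b+p)}=\frac{\sigma^2K}{480\,k^2}. \tag{22}$$

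Now let $\operatorname{tr}\Delta\le28K$. At most $b/8$ eigenvalues of $\Delta$ exceed $224k$, so Weyl's inequality gives

$$\operatorname{tr}(2Q+\Delta)^{-1}\ge\sum_{i>b/8}\frac1{2q_i+224k}.$$

If $q_{b/4}\le k$, the terms with $b/8<i\le b/4$ contribute at least $b/(1808k)\ge K/(1808k^2)$. Otherwise, each term with $i>b/4$ is at least $1/(226q_i)$. By (21) and (22), these terms sum to at least $K/(226\cdot480\,k^2)$. ∎

### 5.5. Proof of Theorem 3

Since $b\ge K/r$, for $K$ large in terms of $R$ alone we have $Ke^{-b^2}\le e^{-b^2/2}$ and $b^2\ge16$. For fixed $\Gamma_0\in\mathcal C_0$, the events (20) for $X_1,\dots,X_J$ are independent. The probability that at least $J/4$ of them fail is at most

$$2^Je^{-Jb^2/8}\le e^{-JK^2/(16k^2)}\le\exp\Big(-\frac{KL\ln k}{32c_1^2}\Big),$$

by (14). Choose $c_1$ so that $1/(32c_1^2)\ge C_1+1$. By Lemma 3, except with probability $e^{-KL}$, every $\Gamma_0\in\mathcal C_0$ has fewer than $J/4$ failures. Assume this event and (16).

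Let $\Phi$ be any admissible matrix, and define $A$ as in Section 5.2. If $\mathcal D(A)>ke^{-2r}$, then (18) gives the result. Otherwise, take $\Gamma$ from Lemma 2 and $\Gamma_0$ from Lemma 3. Then

$$A\preceq2\eta\,\Gamma_0'\Gamma_0+B,\qquad B=2\eta(\Gamma-\Gamma_0)'(\Gamma-\Gamma_0)+A_0,\qquad\operatorname{tr}B\le6K\eta.$$

With $\Delta_j=(I+X_j'BX_j)/\eta$, it follows that

$$I+X_j'AX_j\preceq\eta\,\big(2X_j'\Gamma_0'\Gamma_0X_j+\Delta_j\big).$$

By (16), $\operatorname{avg}_{j\in\mathcal J}\operatorname{tr}\Delta_j\le7K$. So $\operatorname{tr}\Delta_j\le28K$ for at least three quarters of $\mathcal J$. Fewer than $J/4\le|\mathcal J|/3$ indices fail (20). At least a quarter of $\mathcal J$ therefore satisfies both conditions, and

$$\mathcal D(A)\ge\frac{c_2}{4\eta k^2}=\frac{c_2}4\,ke^{-2r}.$$

Together with (18), this proves (13). ∎

### 5.6. Asymptotic Distortion

**Corollary 1** *Fix $J$ and $R\ge1$. Under Assumptions 1 and 2 and the model of Section 3.1, both $D^*(R)$ and $D^*_{genie}(R)$ satisfy (2) with probability tending to one as $K\to\infty$.*

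*Proof.* For $i\ne j$, the quantity $\|V_i'V_j\|_F^2/K$ is a mean of $K$ beta variables, each with mean $K/L$ and variance $O(1/L)$. Hence $\Omega-\bar\Omega\to0$ in probability. Apply Theorems 2 and 3 and (6). ∎

We close with four comments.

- In the setting of the corollary, the rate penalty $\frac12\log_2(2^{2R}D^*)$ of the best matrix is
$$\min\big\{\tfrac12\log_2R,\ \tfrac14\log_2\bar\Omega\big\}+O\big(1+\log\log(4\bar\Omega)\big)$$
bits per dimension. It grows logarithmically at first, as for random measurements, and then saturates.
- Taking $L=2K$ and $R\ge\sqrt J$ gives $J$ subspaces on which every matrix loses a factor of order at least $\sqrt{J/\ln(2J)}$. So the square root in Theorems 1 and 2 cannot be replaced by a smaller power.
- Theorem 3 allows $J$ to be exponential in $K$, as in [1]. Whenever $\bar\Omega\ge R^2\ln(2R)$, it shows that design improves the genie-aided distortion (1) by at most a constant factor.
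- The two sides of (2) differ by a factor of order up to $\sqrt{\ln(2\bar\Omega)}$, and we have not closed this gap. We have also not optimized the term $J^6/K$ in (7), or addressed the cost of computing $\Phi_0$.
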